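\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
\Large A Short Proof of the Optimal Spacing Theorem for\\ Regionally Weight-preserving Tempering
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Parallel tempering samples a multimodal density by exchanging states between flattened versions of it. In the regionally weight-preserving variant, each region keeps the same mass at every temperature. For $d$-dimensional targets of product form within each region, and spacings of order $d^{-1/2}$, Tawn and Roberts computed the limiting expected squared jumping distance and showed that the optimal swap acceptance rate lies in $[0,0.234]$. This paper gives a simpler proof of their theorem. The limit comes from the classical central limit theorem, applied at one fixed temperature, and from the overlap of two Gaussian densities in the plane. The bound holds because the optimal rate is the probability of an event on which the square of a standard Gaussian has conditional mean $3$, and no such event has probability above $0.234$.
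\end{abstract}

\section{Introduction}

Suppose that samples are required from a density $\pi$ on $\mathbb{R}^d$ with several well separated modes. A Markov chain making local moves may stay in one mode for a very long time. \textit{Parallel tempering} (PT), \cite{geyer1991}, addresses this by running further chains on the flatter densities proportional to $\pi^\beta$, $\beta<1$, and letting neighbouring chains swap states. Taking powers can badly distort the masses of the modes, and so \cite{tawn2017} and \cite{trr2018} proposed tempered targets that retain those masses.

For standard PT on product targets, \cite{atchade2011} showed that inverse temperatures should be spaced at order $d^{-1/2}$, with a swap acceptance rate of about $0.234$. The weight-preserving counterpart is Theorem~1 of \cite{tr2018}. It identifies the limiting efficiency curve and shows that the acceptance rate at its maximum is at most $0.234$.

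The original proof has two halves. The first finds the limit of the log acceptance ratio, using third-order Taylor expansions and a separate centring for each of the two chains. One chain has a temperature that moves with $d$, so the summands form a triangular array. The relation between the limiting mean and variance in such problems can also be obtained from the symmetry of the Metropolis--Hastings ratio, see \cite{vogrinc2021} and \cite{dobson2026}. The second half follows \cite{sherlock2006}. It substitutes the Gaussian quantile function, checks that the resulting function is concave, applies Jensen's inequality, and then solves a transcendental inequality. The same argument proves Theorem~4 of \cite{sherlock2009} and Theorem~3.13 of \cite{yang2020}.

This paper shortens both halves. In the first, a change of measure puts both chains at the same fixed temperature. One second-order expansion and the central limit theorem for a single iid sequence then suffice, with no triangular array, third derivative or recentring. In the second, optimality is read as a statement about a Gaussian second moment. The inequality $x\le\max(x,0)$ then bounds the acceptance rate explicitly, with no quantile function, concavity argument or equation to solve.

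The tools are classical. Lemma~\ref{lem:lan} below is Le Cam's local asymptotic normality for an exponential family, see Chapter~7 of \cite{vdv1998}. Swap rates are studied through two independent draws at one temperature in \cite{predescu2004} and \cite{syed2022}. The expected minimum of two likelihood ratios is also the acceptance rate of an independence sampler, for which the lognormal case is computed in \cite{pitt2012}. The inequality in Lemma~\ref{lem:bound} is the one behind the lemma of \cite{np1933}. None of these results is assumed here.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:opt} states the theorem, deduces it from three lemmas, and then recovers the exact constant that $0.234$ approximates. Section~\ref{sec:conc} concludes, and the lemmas are proved in the Appendix.

\section{The Regionally Weight-Preserving PT Setup}\label{sec:alg}

The terminology is that of \cite{tr2018}.

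\begin{definition}[Regionally Weight-Preserved Tempered Targets]
Let $A_1,\ldots,A_K$ partition the state space, with masses $w_k=\int_{A_k}\pi>0$. The target at inverse temperature $\beta>0$ is
\[
\pi_\beta(x)=w_k\,\frac{\pi(x)^\beta}{\int_{A_k}\pi(z)^\beta\,dz},\qquad x\in A_k .
\]
\end{definition}

\begin{definition}[RWPPT Algorithm]
Regionally weight-preserved parallel tempering (RWPPT), with inverse temperatures $\beta_0,\ldots,\beta_n$, is a Markov chain with invariant density $\prod_i\pi_{\beta_i}(x_i)$. It alternates updates of the individual components with proposals to swap the states $x$ and $y$ held at adjacent levels $\beta$ and $\beta'$. A swap is accepted with probability
\begin{equation}\label{eq:swap}
\min\left(1,\frac{\pi_{\beta'}(x)\,\pi_\beta(y)}{\pi_\beta(x)\,\pi_{\beta'}(y)}\right).
\end{equation}
\end{definition}

\section{Optimal Spacing for the RWPPT Algorithm}\label{sec:opt}

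A wide spacing makes swaps rare, and a narrow one makes each swap achieve little. The following criterion weighs the two effects.

\begin{definition}[Acceptance Rate and $ESJD_\beta$]
Let $\beta'=\beta+\epsilon$, where $\epsilon=\ell/d^{1/2}$ and $\ell>0$. The swap acceptance rate $a(\ell,d)$ is the mean of \eqref{eq:swap} in stationarity, that is, for independent $x\sim\pi_\beta$ and $y\sim\pi_{\beta'}$. An accepted swap moves the inverse temperature by $\epsilon$, so the expected squared jumping distance is
\[
ESJD_\beta=\epsilon^2\,a(\ell,d).
\]
\end{definition}

\subsection{The Optimal Spacing Theorem}

Let the regions be disjoint hypercubes $A_k=\mu_k+J_k^d$, where $\mu_k\in\mathbb{R}^d$ and $J_k$ is an interval carrying a density $f_k$. The quantities $K$, $w_k$, $J_k$ and $f_k$ do not depend on $d$. The target has shifted iid coordinates within each region, so that for $s>0$
\begin{equation}\label{eq:target}
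\pi_s(x)=w_k\prod_{i=1}^d\frac{f_k(x_i-\mu_k^i)^s}{C_k(s)}\quad(x\in A_k),
\qquad C_k(s):=\int_{J_k}f_k(z)^s\,dz<\infty .
\end{equation}
\cite{tr2018} also require $f_k\in C^3$ and a domination condition on $\beta$-derivatives of $f_k^\beta$. Only \eqref{eq:target} is used here.

Fix $\beta>0$ and let $\xi_k$ have density $f_k^\beta/C_k(\beta)$ on $J_k$. The moment generating function of $\log f_k(\xi_k)$ is $t\mapsto C_k(\beta+t)/C_k(\beta)$, which is finite near $0$. In particular
\[
I_k(\beta):=\mathrm{Var}\left[\log f_k(\xi_k)\right]
\quad\text{and}\quad
\sigma_{j,m}(\beta):=\left(I_j(\beta)+I_m(\beta)\right)^{1/2}
\]
are finite. Throughout, $Z$ is a standard Gaussian variable, with density $\phi$ and distribution function $\Phi$.

\begin{theorem}[Optimal Spacing; Tawn and Roberts]\label{thm:main}
For the RWPPT algorithm with targets \eqref{eq:target}:
\begin{enumerate}[(i)]
\item For every $\ell>0$ the limit $a(\ell):=\lim_{d\to\infty}a(\ell,d)$ exists, and
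\begin{equation}\label{eq:E}
E(\ell):=\lim_{d\to\infty}d\,(ESJD_\beta)=\ell^2a(\ell)
=\sum_{j,m=1}^K2w_jw_m\,\ell^2\,\Phi\left(-\frac{\ell\sigma_{j,m}(\beta)}{2}\right).
\end{equation}
\item Every maximiser $\hat\ell$ of $E$ on $(0,\infty)$ satisfies $a(\hat\ell)\in[0,0.234]$.
\end{enumerate}
\end{theorem}

\begin{remark}
A maximiser exists exactly when every $I_k(\beta)$ is positive. In that case $E$ is positive and continuous, and tends to $0$ at both ends of $(0,\infty)$. If some $I_k(\beta)=0$, then $E(\ell)\ge w_k^2\ell^2$ is unbounded. The proof of (ii) applies to every stationary point of $E$, so uniqueness is not needed.
\end{remark}

\begin{proof}
The first two lemmas give (i) and the third gives (ii). The densities $\pi_\beta$ and $\pi_{\beta'}$ are positive on the same set. On that set, let $L=\pi_{\beta'}/\pi_\beta$.

\begin{lemma}[Limit of the Likelihood Ratio]\label{lem:lan}
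Let $L_k$ have the law of $L(X)$ given $X\in A_k$, where $X\sim\pi_\beta$, and put $s_k=\ell I_k(\beta)^{1/2}$. Then $\EE L_k=1$ and, as $d\to\infty$,
\[
L_k\Rightarrow e^{s_kZ-s_k^2/2}=\frac{\phi(Z-s_k)}{\phi(Z)} .
\]
\end{lemma}

\begin{lemma}[Limiting Acceptance Rate]\label{lem:acc}
As $d\to\infty$,
\[
a(\ell,d)\to\sum_{j,m=1}^K2w_jw_m\,\Phi\left(-\frac{\ell\sigma_{j,m}(\beta)}{2}\right).
\]
\end{lemma}

These are proved in Sections~\ref{app:1} and~\ref{app:2}. Since $d\,(ESJD_\beta)=\ell^2a(\ell,d)$, part (i) follows.

\begin{lemma}[Acceptance Rate at a Stationary Point]\label{lem:bound}
If $\ell>0$ and $E'(\ell)=0$, then for every $t>0$
\begin{equation}\label{eq:bound}
(3-t^2)\,a(\ell)\;\le\;\EE\left[\max(Z^2-t^2,0)\right]\;=\;2t\phi(t)-2(t^2-1)\Phi(-t).
\end{equation}
Equality holds only if $\ell\sigma_{j,m}(\beta)/2=t$ for all $j$ and $m$.
\end{lemma}

This is proved in Section~\ref{app:3}. Apply it at $\hat\ell$ with $t=1.2$. Since $\phi(1.2)=0.19418\ldots$ and $\Phi(-1.2)=0.11506\ldots$,
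\[
0\le a(\hat\ell)\le\frac{2.4\times0.1942-0.88\times0.115}{1.56}=\frac{0.36488}{1.56}<0.234 .\qedhere
\]
\end{proof}

\subsection{The Exact Constant and Geometric Spacings}

The figure $0.234$ is the customary rounding of $a_*=2\Phi(-u_*)=0.2338\ldots$, where $u_*=1.19\ldots$ is the positive root of $u\phi(u)=2\Phi(-u)$. There is exactly one such root, because
\[
\frac{\Phi(-u)}{u\phi(u)}=\frac1u\int_0^\infty e^{-ur-r^2/2}\,dr
\]
decreases continuously and strictly from $\infty$ to $0$. A second choice of $t$ in Lemma~\ref{lem:bound} gives the unrounded bound, together with the analogue of the equality case in Theorem~4 of \cite{sherlock2009}.

\begin{corollary}\label{cor:sharp}
Every maximiser $\hat\ell$ of $E$ satisfies $a(\hat\ell)\le a_*$. Equality holds if and only if $I_1(\beta)=\cdots=I_K(\beta)$, and then $\hat\ell=u_*\,(2/I_1(\beta))^{1/2}$.
\end{corollary}

\begin{proof}
At $t=u_*$ the right side of \eqref{eq:bound} is $(3-u_*^2)\,a_*$. The middle term of \eqref{eq:bound} is positive, so $3-u_*^2>0$, and dividing gives $a(\hat\ell)\le a_*$. Equality forces $\hat\ell\,(I_k(\beta)/2)^{1/2}=u_*$ for every $k$, by taking $j=m=k$ in Lemma~\ref{lem:bound}. Conversely, if the $I_k(\beta)$ agree, then $E'(\hat\ell)=0$ says that $u=\hat\ell\,(I_1(\beta)/2)^{1/2}$ solves $u\phi(u)=2\Phi(-u)$. Hence $u=u_*$ and $a(\hat\ell)=a_*$.
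\end{proof}

In particular, if $I_k(\beta)=D/\beta^2$ for a common constant $D>0$, then $\hat\ell\propto\beta$. This is the geometric schedule discussed in \cite{tr2018}.

\section{Conclusion and Further Remarks}\label{sec:conc}

Both parts of Theorem~\ref{thm:main} reduce to elementary Gaussian facts. The limiting acceptance rate for a pair of regions is the overlap of two planar Gaussian densities, and $\ell\sigma_{j,m}(\beta)$ is the distance between their centres. The constant $a_*$ is the largest probability of an event on which $Z^2$ has conditional mean $3$.

The second fact is related to the argument of \cite{sherlock2006}. The inequalities \eqref{eq:bound} correspond to the tangent lines of his function $v\mapsto-\Phi^{-1}(v)\,\phi(\Phi^{-1}(v))$ on $(0,1/2)$. The saving is that each of them is immediate without reference to that function, and one of them is enough.

The proof of Lemma~\ref{lem:bound} works for any curve $\ell^2\,\EE[2\Phi(-\ell R)]$ with $R$ a non-negative random variable, since the boundedness of $v\phi(v)$ permits differentiation under the expectation. It can therefore also replace the Jensen step in \cite{sherlock2009} and \cite{yang2020}.

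\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:lan}}\label{app:1}

\begin{proof}
Given $X\in A_k$, the variables
\[
U_i=\log f_k(X_i-\mu_k^i)-\EE\left[\log f_k(\xi_k)\right]
\]
are iid with mean $0$ and variance $I_k(\beta)$, and their law does not depend on $d$. Their moment generating function $M$ is finite near $0$, so $M(\epsilon)=1+I_k(\beta)\epsilon^2/2+o(\epsilon^2)$. The weight $w_k$ cancels from $\pi_{\beta'}/\pi_\beta$, which leaves
\[
L_k=\prod_{i=1}^d\frac{f_k(X_i-\mu_k^i)^\epsilon}{\EE\left[f_k(\xi_k)^\epsilon\right]}
=\frac{e^{\epsilon(U_1+\cdots+U_d)}}{M(\epsilon)^d}.
\]
This has mean $1$. As $\epsilon=\ell/d^{1/2}$, the denominator tends to $e^{s_k^2/2}$, and the central limit theorem gives $\epsilon(U_1+\cdots+U_d)\Rightarrow s_kZ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:acc}}\label{app:2}

\begin{proof}
Integrate \eqref{eq:swap} against $\pi_\beta(x)\pi_{\beta'}(y)$ and substitute $\pi_{\beta'}=L\pi_\beta$:
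\[
a(\ell,d)=\iint\min\{L(x),L(y)\}\,\pi_\beta(x)\pi_\beta(y)\,dx\,dy
=\sum_{j,m}w_jw_m\,\EE\left[\min(L_j,L_m')\right],
\]
where $L_m'$ is a copy of $L_m$ independent of $L_j$. The minima are uniformly integrable, because
\[
\EE\left[\min(L_j,L_m')^2\right]\le\EE\left[L_jL_m'\right]=1 .
\]
Lemma~\ref{lem:lan} and independence therefore give
\[
\EE\left[\min(L_j,L_m')\right]\to\iint\min\big\{\phi(u-s_j)\phi(v),\;\phi(u)\phi(v-s_m)\big\}\,du\,dv .
\]
The two functions in the minimum are standard Gaussian densities on the plane, centred at $(s_j,0)$ and $(0,s_m)$. These centres are at distance $r=\ell\sigma_{j,m}(\beta)$. At each point the smaller density is the one with the farther centre, so each density contributes its mass beyond the perpendicular bisector of the centres, namely $\Phi(-r/2)$. The integral is thus $2\Phi(-r/2)$, which is also its value when $r=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:3}

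\begin{proof}
The derivative of $z\phi(z)$ is $(1-z^2)\phi(z)$, so
\begin{equation}\label{eq:parts}
\EE\left[(Z^2-1)\ind_{\{|Z|>v\}}\right]=2v\phi(v),\qquad v\ge0 .
\end{equation}
Independently of $Z$, draw a pair $(j,m)$ with probability $w_jw_m$ and set $V=\ell\sigma_{j,m}(\beta)/2$. Let $G=\{|Z|>V\}$. By Lemma~\ref{lem:acc} and \eqref{eq:parts},
\[
a(\ell)=\EE\left[2\Phi(-V)\right]=\PP(G),
\qquad
-\ell a'(\ell)=\EE\left[2V\phi(V)\right]=\EE\left[(Z^2-1)\ind_G\right].
\]
The condition $E'(\ell)=0$ reads $-\ell a'(\ell)=2a(\ell)$, that is, $\EE[Z^2\ind_G]=3\,\PP(G)$. Hence
\[
(3-t^2)\,a(\ell)=\EE\left[(Z^2-t^2)\ind_G\right]\le\EE\left[\max(Z^2-t^2,0)\right],
\]
and \eqref{eq:parts} with $v=t$ evaluates the right side as $2t\phi(t)-2(t^2-1)\Phi(-t)$. The two integrands differ whenever $|Z|$ lies strictly between $V$ and $t$, so equality requires $V=t$ almost surely.
\end{proof}

\end{document}
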